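\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\e{\mathbf{e}}
\def\p{\mathbf{p}} \def\q{\mathbf{q}} \def\h{\mathbf{h}}
\def\E{\mathbf{E}} \def\cX{\mathcal{X}} \def\reg{\mathbf{Reg}}
\def\pa{\mathsf{P_1}} \def\pb{\mathsf{P_2}}
\def\PX{\mathcal{P}_{\mathcal{X}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Ex}[1]{\mathbb{E}[#1]}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of the Dynamic Regret Bound for Inexact Online Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that follows a moving target often has time for only one inexact gradient step before the target moves again. Bedi, Sarma, and Rajawat bound the expected dynamic regret of this method by $\mathcal{O}(1+E_K+W_K)$, where $E_K$ is the cumulative gradient error and $W_K$ is the path length of the target. Their theorem allows costs that are not strongly convex, unbounded domains, and biased random errors that grow with the gradient. This paper gives a short, self-contained proof. The errors are separated from the gradient step, and a single triangle inequality is then applied to the whole random trajectory. No bound on the gradients or on the individual tracking errors has to be assumed or derived. The proof covers all the original step sizes, removes a restriction on the condition number of the data matrix, and gives a stronger bound in terms of squared errors and squared displacements. For convex costs on a compact domain, the same separation improves the error term from $\sqrt{KE_K}$ to $E_K$.
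\end{abstract}

\begin{IEEEkeywords}
Time-varying optimization, dynamic regret, inexact gradients, quadratic growth.
\end{IEEEkeywords}

\section{Introduction}
Robots and sensor networks that track a moving target must act on noisy measurements and with little computation. A common model treats the target as the minimizer of a cost that changes at every time step, and allows the agent one inexact gradient step per change. The resulting method is inexact online gradient descent (IOGD). Its performance is measured by the dynamic regret, which is the total cost paid in excess of the successive minima.

The main theorem of Bedi, Sarma, and Rajawat \cite[Thm.~1]{bedi} bounds this regret for costs with quadratic growth. Its proof estimates the regret at each step by the gradient norm times the distance to the minimizers. Three intermediate results are then needed: a stochastic contraction, obtained by expanding a square that contains the error; a bound on the sum of the distances; and a bound on the expected gradient norm, uniform in time, obtained by unrolling a recursion. The final step bounds the expectation of a product using only the expectations of its factors, which is not justified when the errors are random.

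This paper proves the theorem by estimating a single number: the mean-square norm $D$ of the entire sequence of distances. The expected regret is at most $LD^2/2$. A deterministic one-step inequality shows that $D$ is at most a fraction of itself plus the norms of the disturbances, and solving for $D$ ends the proof.

Sec.~\ref{form} and Sec.~\ref{alg} state the problem and the assumptions. The main theorem is proved in Sec.~\ref{sp1} and Appendices \ref{prelim} and \ref{app1}, which use only elementary facts about convexity and projections. Sec.~\ref{sp2}, which is not needed for the main theorem, treats compact domains.

\subsection{Related work}
Dynamic regret originates in \cite{zinkevich}. For exact gradients, bounds linear in the path length were obtained for strongly convex costs in \cite{mokhtari}, and for smooth convex costs on bounded domains in \cite{yang}. Zhang et al.\ \cite{zhang} treat quadratic growth by means of the contraction of an exact projected gradient step, due to Necoara, Nesterov, and Glineur \cite{necoara}. They assume bounded gradients and use a path length that involves a worst case over the minimizers. They also introduce the squared path length, and obtain bounds in terms of it by summing squared distances, with several gradient steps per round. One step per round suffices for strongly convex costs \cite{zhao,chang}.

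The closest later analyses of inexact gradients assume a unique minimizer. Dixit et al.\ \cite{dixit} keep the three intermediate results of \cite{bedi}. Ajalloeian et al.\ \cite[Thm.~3]{ajalloeian} have a shorter argument, but assume the gradient bound. Both papers separate the error from the step by a triangle inequality, as is done here. Syed et al.\ \cite{syed} solve a sequence of semidefinite programs for each error model, obtain a tracking bound at each time, and convert these bounds to regret through smoothness. Table~\ref{tab} compares the arguments.

The one-step estimates used here are thus standard, and they are reproved for completeness. The absorption of $D$ into the left-hand side is the small-gain argument of control theory \cite{zames}, which Hu and Lessard \cite{hu} applied to static gradient methods. The contribution of this paper is to apply it in a norm taken jointly over time and randomness. It then handles the relative error, the expectation, and the summation at once, and makes the gradient and tracking bounds unnecessary. Non-unique minimizers cost one further line, namely \eqref{drift}.

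\begin{table}[t]
\centering
\caption{Proofs of path-length bounds under strong convexity or quadratic growth}\label{tab}
\begin{tabular}{lccl}
\hline
Reference & Non-unique minimizers & Inexact & Needed after the one-step bound\\
\hline
\cite{zhang} (one step per round) & Yes & No & Sum of distances; assumed gradient bound\\
\cite[Thm.~1]{bedi} & Yes & Yes & Sum of distances; derived gradient bound\\
\cite[Thm.~1]{dixit} & No & Yes & Sum of distances; derived gradient bound\\
\cite[Thm.~3]{ajalloeian} & No & Yes & Sum of distances; assumed gradient bound\\
\cite{syed} & No & Yes & Tracking bound at each time; summation\\
This work & Yes & Yes & One triangle inequality\\
\hline
\end{tabular}
\end{table}

\textbf{Notations:} Bold letters denote vectors and matrices, $\norm{\cdot}$ is the Euclidean norm, and $\PX$ is the projection onto $\cX$. The largest and smallest non-zero singular values of $\E$ are $\sigma_{\max}(\E)$ and $\sigma_{\min}(\E)$. Assumptions carry the same labels as in \cite{bedi}. The white noise assumption (\textbf{A2}) of that paper is never used.

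\section{Problem Formulation}\label{form}
\subsection{System Model}
Let $\cX\subseteq\mathbb{R}^n$ be closed and convex, and let $f_1,f_2,\ldots$ be differentiable convex functions. Each $f_k$ attains its minimum $f_k^\star$ over $\cX$ on a non-empty set $\cX_k^\star$. The target is an arbitrary selection $\x_k^\star\in\cX_k^\star$. At time $k$, the agent plays $\x_k\in\cX$ and then observes $\nabla f_k(\x_k)+\e_k$. Its dynamic regret and its distance from the minimizers are
\[
\reg_K:=\sum_{k=1}^K\big(f_k(\x_k)-f_k^\star\big),\qquad d_k:=\dist(\x_k,\cX_k^\star).
\]

\subsection{Parameter variations and error bounds}
Set $w_1:=0$ and $w_k:=\norm{\x_k^\star-\x_{k-1}^\star}$ for $k\ge2$. The path length is $W_K:=\sum_{k=1}^K w_k$. The errors may be biased, dependent, or adversarial. Let $\mathcal{F}_k$ be the sigma field generated by $\e_1,\ldots,\e_{k-1}$.

\noindent\textbf{A1. Error bound:} \emph{For constants $\nu\ge0$ and $0\le\varepsilon_k\le\varepsilon$,}
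\[
\Ex{\norm{\e_k}^2\mid\mathcal{F}_k}\le\varepsilon_k^2+\nu^2\norm{\nabla f_k(\x_k)}^2 .
\]
The cumulative error is $E_K:=\sum_{k=1}^K\varepsilon_k$.

\subsection{Problem statement}
The two problem classes of \cite{bedi} are as follows. The main theorem concerns the first.

\noindent\textbf{$\pa$. Special structure:} \emph{The costs are $f_k(\x)=g_k(\E\x)$, with a fixed matrix $\E$ and strongly convex $g_k$. Their quadratic growth constant is $\mu>0$, that is,}
\begin{equation}\label{qg}
f_k(\x)-f_k^\star\ge\frac{\mu}{2}\dist(\x,\cX_k^\star)^2\qquad(\x\in\cX).
\end{equation}

\noindent\textbf{$\pb$. Bounded domain:} \emph{The set $\cX$ is compact, with diameter $R$.}

\begin{rem}
Inequality \eqref{qg} is not an additional hypothesis. In \cite{bedi}, $\cX_k^\star$ is the affine set $\{\x:\E\x=\E\x_k^\star\}$. If the $g_k$ have strong convexity modulus $\mu_0$, then \eqref{qg} holds with $\mu=\mu_0\sigma_{\min}(\E)^2$, because $f_k(\x)-f_k^\star\ge\frac{\mu_0}{2}\norm{\E(\x-\x_k^\star)}^2$. The formulation above also allows $\cX$ to cut this affine set.
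\end{rem}

\begin{rem}
In \cite{bedi}, the letter $\mu$ denotes $\mu_0$ in the definition of $\pa$, but denotes the constant in \eqref{qg} in the proofs and hence in the step size condition. The distinction is harmless if $\sigma_{\min}(\E)\ge1$. In general the second meaning is required. For example, take $\cX=\mathbb{R}$, $\E=1/3$, $g_k(u)=9u^2/2$, and $\e_k=-\nabla f_k(\x_k)$. The range \eqref{range} below, evaluated at $\mu=9$ and $L=\nu=1$, is $(0,7/36)$. Yet the iterates never move, so for $\x_1\ne0$ the regret is linear although $E_K=W_K=0$.
\end{rem}

\section{Algorithm and assumptions}\label{alg}
Given $\x_1\in\cX$ and a step size $\alpha>0$, the IOGD iterates are
\[
\x_{k+1}=\PX\big[\x_k-\alpha(\nabla f_k(\x_k)+\e_k)\big].
\]
The remaining assumptions are imposed for every $k$.

\noindent\textbf{A3. Lipschitz continuity:} \emph{$\nabla f_k$ is $L$-Lipschitz on $\cX$.}

\noindent\textbf{A4. Vanishing gradient:} \emph{$\nabla f_k=\mathbf{0}$ on $\cX_k^\star$.}

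\noindent\textbf{A5. Bounded variation:} \emph{$w_k\le\sigma$.}

Comparing $\x\in\cX$ with its nearest minimizer (see Appendix \ref{prelim}) gives
\begin{equation}\label{up}
\norm{\nabla f_k(\x)}\le L\dist(\x,\cX_k^\star),\qquad
f_k(\x)-f_k^\star\le\frac L2\dist(\x,\cX_k^\star)^2 .
\end{equation}
For $\pa$ we may therefore assume $\mu\le L$. Otherwise \eqref{qg} and \eqref{up} force $\cX_k^\star=\cX$ for all $k$, and the regret is zero.

\section{Regret bounds for $\pa$}\label{sp1}
The proof has two steps: (a) bounding $d_{k+1}$ in terms of $d_k$, for arbitrary errors; and (b) taking the norm of this inequality. The first step is the following lemma, which is proved in Appendix \ref{app1}. Throughout, $\rho:=(1+\alpha\mu)^{-1/2}$.

\begin{lem}\label{lem1}
For $\pa$, under (\textbf{A3})--(\textbf{A4}) and with $0<\alpha\le1/L$, every realization of the errors satisfies
\begin{equation}\label{rec}
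d_{k+1}\le\rho\,d_k+\alpha\norm{\e_k}+\sqrt{L/\mu}\;w_{k+1}.
\end{equation}
\end{lem}

The second step requires the contraction to outweigh the relative error:
\begin{equation}\label{step}
0<\alpha\le1/L,\qquad\gamma:=1-\rho-\alpha\nu L>0 .
\end{equation}
Every step size allowed in \cite[Thm.~1]{bedi} satisfies \eqref{step}. Indeed, the condition there is
\begin{equation}\label{range}
\frac{\mu-2\nu L-\varpi}{2\mu L(1+\nu)^2}<\alpha<\frac{\min\{\mu-2\nu L+\varpi,\,2\mu\}}{2\mu L(1+\nu)^2},
\end{equation}
where $\varpi^2=(\mu-2\nu L)^2-4\mu L(1+\nu)^2(1-\chi^2)$ and $\chi=\sigma_{\min}(\E)/\sigma_{\max}(\E)$. Since $\varpi\le|\mu-2\nu L|$ and $\alpha>0$, the upper limit gives $\alpha\mu L<\mu-2\nu L$. Hence $\alpha L<1$ and
\[
1-\rho\ge\frac{1-\rho^2}{2}=\frac{\alpha\mu}{2(1+\alpha\mu)}\ge\frac{\alpha\mu(1-\alpha L)}{2}>\alpha\nu L .
\]

\begin{thm}\label{main}
For $\pa$, assume (\textbf{A1}), (\textbf{A3}), and (\textbf{A4}). If $\alpha$ satisfies \eqref{step}, and in particular if it satisfies \eqref{range}, then for every $K$,
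\begin{equation}\label{sq}
\Ex{\reg_K}\le\frac{3L}{2\gamma^2}\Big(d_1^2+\alpha^2\sum_{k=1}^K\varepsilon_k^2+\frac L\mu\sum_{k=1}^K w_k^2\Big).
\end{equation}
If (\textbf{A5}) also holds, then $\Ex{\reg_K}=\mathcal{O}(1+E_K+W_K)$.
\end{thm}

\begin{IEEEproof}
For a random sequence $a=(a_1,\ldots,a_K)$ of scalars or vectors, consider the $L^2$ norm
\[
\tn{a}:=\Big(\sum_{k=1}^K\Ex{\norm{a_k}^2}\Big)^{1/2},
\]
and put $D:=\tn{d}$. By (\textbf{A1}) and \eqref{up}, $\Ex{\norm{\e_k}^2}\le\varepsilon_k^2+\nu^2L^2\,\Ex{d_k^2}$. Thus $\tn{\e}\le\tn{(\varepsilon_k)}+\nu LD$, and $D$ is finite by induction on \eqref{rec}.

Delaying a sequence by one step, with a zero in the first place, does not increase its norm. The triangle inequality applied to \eqref{rec} therefore gives
\begin{align*}
D&\le d_1+\rho D+\alpha\tn{\e}+\sqrt{L/\mu}\,\tn{w}\\
&\le(1-\gamma)D+d_1+\alpha\tn{(\varepsilon_k)}+\sqrt{L/\mu}\,\tn{w}.
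\end{align*}
Hence $\gamma D$ is at most the sum of the last three terms. Since $\Ex{\reg_K}\le LD^2/2$ by \eqref{up}, squaring proves \eqref{sq}. Finally, $\sum_k\varepsilon_k^2\le\varepsilon E_K$, and $\sum_k w_k^2\le\sigma W_K$ under (\textbf{A5}).
\end{IEEEproof}

Theorem \ref{main} contains \cite[Thm.~1]{bedi} and strengthens it in two ways. First, \eqref{range} can hold only if $\chi^2>3/4$, whereas \eqref{step} holds for all small $\alpha$ whenever $\mu>2\nu L$. Second, \eqref{sq} can be much smaller than $E_K+W_K$. If $\varepsilon_k$ and $w_k$ are of order $k^{-1/2}$, it gives regret $\mathcal{O}(\log K)$ in place of $\mathcal{O}(\sqrt K)$.

\begin{rem}
The matrix $\E$ is used only to ensure that $f_{k+1}$ is constant on $\cX_k^\star$. The proof thus applies unchanged to any convex costs with this property and \eqref{qg}, such as costs with quadratic growth and unique minimizers.
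\end{rem}

\section{Regret Bound for $\pb$}\label{sp2}
Without quadratic growth, the exact step $\y_k:=\PX[\x_k-\alpha\nabla f_k(\x_k)]$ need not contract. It still approaches the target by an amount proportional to the regret, as in the analysis of exact gradients in \cite{yang}. The next lemma is proved in Appendix \ref{app2}.

\begin{lem}\label{lem2}
For $\pb$, under (\textbf{A3})--(\textbf{A4}) and with $0<\alpha\le1/L$,
\[
f_k(\x_k)-f_k^\star\le\frac{2R}{\alpha}\big(\norm{\x_k-\x_k^\star}-\norm{\y_k-\x_k^\star}\big).
\]
\end{lem}

\begin{thm}\label{second}
Under the hypotheses of Lemma \ref{lem2}, and (\textbf{A1}) with $\nu=0$,
\[
\Ex{\reg_K}\le\frac{2R}{\alpha}\big(R+\alpha E_K+W_K\big).
\]
\end{thm}

\begin{IEEEproof}
Since $\PX$ is non-expansive, $\norm{\x_{k+1}-\x_{k+1}^\star}\le\norm{\y_k-\x_k^\star}+\alpha\norm{\e_k}+w_{k+1}$. The differences in Lemma \ref{lem2} therefore sum to at most $R+\alpha\sum_{k<K}\norm{\e_k}+W_K$. Take expectations and use $\Ex{\norm{\e_k}}\le\varepsilon_k$.
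\end{IEEEproof}

Since $E_K\le\sqrt{\varepsilon KE_K}$, this implies the bound $\mathcal{O}(1+\sqrt{KE_K}+W_K)$ of \cite[Thm.~2]{bedi}.

\section{Conclusion and Future Work}
The regret bound for IOGD under quadratic growth follows from a deterministic one-step inequality and the triangle inequality in $L^2$. The argument treats every error as adversarial, so it does not recover the larger values of $\nu$ allowed in the white noise corollaries of \cite{bedi}. A natural next step is to determine the largest adversarial relative error under which \eqref{sq} holds with some finite constant.

\appendices
\section{Preliminaries}\label{prelim}
The projection $\PX$ is non-expansive, and $\ip{\x-\PX[\x],\PX[\x]-\p}\ge0$ for all $\x\in\mathbb{R}^n$ and $\p\in\cX$. Integrating (\textbf{A3}) along a segment gives
\begin{equation}\label{descent}
f_k(\y)\le f_k(\x)+\ip{\nabla f_k(\x),\y-\x}+\frac L2\norm{\y-\x}^2\qquad(\x,\y\in\cX).
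\end{equation}
The two bounds in \eqref{up} are (\textbf{A3}) and \eqref{descent} based at the nearest minimizer, where the gradient vanishes by (\textbf{A4}).

\section{Proof of Lemma \ref{lem1}}\label{app1}
\begin{IEEEproof}
Let $\y:=\PX[\x_k-\alpha\nabla f_k(\x_k)]$ be the exact step, so that $\norm{\x_{k+1}-\y}\le\alpha\norm{\e_k}$. Let $\p$ and $\q$ be the points of $\cX_k^\star$ nearest to $\x_k$ and $\y$, respectively. Then
\[
d_{k+1}\le\alpha\norm{\e_k}+\norm{\y-\q}+\dist(\q,\cX_{k+1}^\star).
\]

The second term is bounded as in \cite{necoara,zhang}. Use \eqref{qg}, then \eqref{descent} with convexity and $\alpha L\le1$, and then the projection inequality:
\begin{align*}
\alpha\mu\norm{\y-\q}^2\le2\alpha\big(f_k(\y)-f_k(\p)\big)
&\le2\alpha\ip{\nabla f_k(\x_k),\y-\p}+\norm{\x_k-\y}^2\\
&\le2\ip{\x_k-\y,\y-\p}+\norm{\x_k-\y}^2=d_k^2-\norm{\y-\p}^2 .
\end{align*}
As $\norm{\y-\p}\ge\norm{\y-\q}$, it follows that $\norm{\y-\q}\le\rho\,d_k$.

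For the third term, strict convexity of $g_k$ gives $\E\q=\E\x_k^\star$. Hence, by \eqref{qg} and \eqref{up},
\begin{equation}\label{drift}
\frac\mu2\dist(\q,\cX_{k+1}^\star)^2\le f_{k+1}(\q)-f_{k+1}^\star=f_{k+1}(\x_k^\star)-f_{k+1}^\star\le\frac L2w_{k+1}^2 .
\end{equation}
This proves \eqref{rec}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem2}}\label{app2}
\begin{IEEEproof}
We use the Baillon--Haddad theorem in the form of \cite[Thm.~3.1]{perez}: if $f$ is convex and has an $L$-Lipschitz gradient on an open convex subset of a Hilbert space, then on that set
\[
\norm{\nabla f(\x)-\nabla f(\y)}^2\le L\ip{\nabla f(\x)-\nabla f(\y),\x-\y}.
\]
Apply it to the restriction of $f_k$ to the relative interior of $\cX$, and extend it to $\cX$ by continuity. Let $\h$ be the component of $\nabla f_k(\x_k)$ parallel to the affine hull of $\cX$. Then $\y_k=\PX[\x_k-\alpha\h]$, and $\norm{\h}^2\le L\ip{\h,\x_k-\x_k^\star}$ by (\textbf{A4}). With $r:=\norm{\x_k-\x_k^\star}$ and $s:=\norm{\y_k-\x_k^\star}$, we obtain
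\[
s^2\le\norm{\x_k-\x_k^\star-\alpha\h}^2\le r^2-\alpha\ip{\h,\x_k-\x_k^\star}\le r^2-\alpha\big(f_k(\x_k)-f_k^\star\big).
\]
In particular $s\le r\le R$, so $r^2-s^2\le2R(r-s)$, and the lemma follows.
\end{IEEEproof}

\end{document}
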